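# Linear Bandits on Unbounded Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic linear bandits on a bounded polyhedron have regret of order $\log T$. We ask what happens when the polyhedron is unbounded, as in covering programs, while the linear program still has a bounded set of solutions. An arm far out along a recession direction has a cost linear in its length and carries information quadratic in its length. We show that the optimal regret drops to $O(\sqrt{\log T})$ exactly when the recession cone and the optimal vertices together span the space. For every polyhedron with a vertex and every such parameter, we determine the optimal leading constant and give a policy that attains it. In the new regime this constant, when it is positive, is strictly larger if the horizon is unknown. The ratio is at most $2.485\ldots$, and this value is attained. When the optimal vertices span a hyperplane we also find the optimal almost sure constant. It is $\varphi^{5/2}$ times the known-horizon constant, where $\varphi$ is the golden ratio.

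## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an arm $x$ from a known set and observes a noisy value of $\theta\cdot x$, with $\theta$ unknown. Hanawal, Leshem and Saligrama [1] study arm sets $\{x:Ax\le b\}$ that are bounded. Their policies explore by moving along fixed directions until they hit the boundary, because longer moves give better estimates.

Many linear programs have directions in which no boundary is ever hit. In a diet or provisioning problem, demands must be met and there is no upper limit on what can be bought. What is the optimal regret on such a polyhedron?

At first sight nothing changes, since the optimum is still one of finitely many vertices. However, $n$ plays of a suboptimal vertex give information of order $n$ at a cost of order $n$. One play at distance $n$ along a ray costs the same and gives information of order $n^2$. So the information $\log T$ that a good policy must collect can be bought for $\sqrt{\log T}$.

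This changes the structure of the problem. It is now wasteful to split an experiment into small pieces, so the best allocation is no longer given by a linear objective over play counts. For the same reason, a learner who does not know the horizon cannot add information gradually. It must buy in advance, in large lots, and this raises the leading constant. Table 1 summarizes our results.

| Arm set | Known horizon | Unknown horizon |
|---|---|---|
| $d>0$ | $\gamma\log T$ | $\gamma\log T$ |
| $d=0$ | $\kappa\sqrt{\log T}$ | $\bar\kappa\sqrt{\log T}$ |
| $x\ge0,\ \sum x_i=1$ (see [2]) | $\sum_{i>1}\frac{2}{\Delta_i}\log T$ | the same |
| $x\ge0,\ \sum x_i\ge1$ | $\sum_{i>1}\frac{\sqrt2\,\mu_i}{\Delta_i}\sqrt{\log T}$ | $2.485\ldots$ times as large |

*Table 1: Optimal asymptotic regret. Here $d$ is the codimension of the span of the optimal vertices and the recession cone. In the last two rows arm $i$ has mean cost $\mu_i$, arm 1 is cheapest, and $\Delta_i=\mu_i-\mu_1$.*

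**Related Work:** Polylogarithmic bounds for bounded polyhedra appear in [3, 4, 5, 1]. The exact coefficient of $\log T$ goes back to Lai and Robbins [2] and Graves and Lai [6]. The closest work is that of Lattimore and Szepesvári [7], who find it for linear bandits with finitely many arms and a unique optimum. Kirschner et al. [8] attain the same coefficient without knowing the horizon, and Zhao and Tan [9] study logarithmic bounds on infinite compact sets. Our case $d>0$ is a modest extension of [7]. The main contribution is the case $d=0$. Our optimal policy combines the cycles of [1] with the estimate, verify and recover scheme of [7].

Other known routes to small regret are optimal arms that span the space [10] and noise that vanishes near the optimum [11]. Unconstrained linear bandits [12] have unbounded actions, but there the losses are adversarial and regret is measured against a comparator. We know of no earlier problem-dependent analysis on unbounded polyhedra.

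An unknown horizon is known to cost a constant factor in minimax online learning [13]. Geometric schedules with a random phase are standard in online bidding [14], and we borrow that device. The number $\varphi^{5/2}$ is also the loss of the best geometric doubling trick for $\sqrt T$ bounds [15]. Here it is a lower bound for all policies.

Section 2 sets up the problem. Section 3 gives the lower bounds and a simple algorithm, Section 4 the optimal algorithm, and Section 5 their analysis. Section 6 compares the two constants, Section 7 treats almost sure regret, and Section 8 gives examples. Lemmas 1–3 are proved in the appendix.

## 2 Problem formulation

Let $\mathcal C=\{x\in\mathbb R^N:Ax\le b\}$ have a vertex and span $\mathbb R^N$. Then $\mathcal C=\operatorname{conv}\mathcal E+Q$, where $\mathcal E$ is the set of vertices and $Q=\{r:Ar\le0\}$ is the recession cone. Let $\mathcal G$ be a finite set of unit vectors generating $Q$, empty if $\mathcal C$ is bounded. The parameter lies in
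$$\Theta=\{\theta:\theta\cdot g<0\text{ for all }g\in\mathcal G\},$$
which is the set of $\theta$ for which the maximizers of $\theta\cdot x$ over $\mathcal C$ form a nonempty bounded set. Put $h(\theta)=\max_{x\in\mathcal C}\theta\cdot x$ and $\Delta(x)=h(\theta)-\theta\cdot x$.

Playing $x_t$ returns $\theta\cdot x_t+\nu_t$. For upper bounds the noise is conditionally $R$-sub-Gaussian, as in [1]. Except in Theorem 2, $R$ is known and we rescale to $R=1$. For lower bounds the noise is i.i.d. $\mathcal N(0,1)$.

The regret is $\overline R_T=\sum_{t\le T}\Delta(x_t)$, and $R_T=\mathbb E\overline R_T$. Policies may randomize. They are *anytime* if they do not use $T$. A policy, which may depend on $T$, is *uniformly good* if under Gaussian noise $R_T=o(T^\alpha)$ for all $\alpha>0$ and all $\theta\in\Theta$.

Fix $\theta\in\Theta$ and let $F$ be its set of optimal vertices. Ties are allowed. Let $\Delta_{\min}$ be the least positive gap of a vertex, or $1$ if there is none. Define
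$$L=\operatorname{span}F,\qquad M=L+\operatorname{span}Q,\qquad d=N-\dim M,$$
$$U=\{u\perp L:\ \theta+u\in\Theta,\ h(\theta+u)>h(\theta)\},\qquad U_0=U\cap M^\perp .$$
Thus $U$ consists of the perturbations that make a better arm appear and cannot be detected by optimal play.

The *price* of $r\in Q$ is $w(r)=-\theta\cdot r$. By a fixed Borel rule we write $x_t=p_t+r_t$ with $p_t\in\operatorname{conv}\mathcal E$ and $r_t\in Q$. Then $\Delta(x_t)=\Delta(p_t)+w(r_t)$. For some constants $a_0,a_1,C_0>0$,
$$w(r)\ge a_0|r|\quad(r\in Q),\tag{1}$$
$$(u\cdot p)^2\le C_0|u|^2\Delta(p)\quad(u\perp L,\ p\in\operatorname{conv}\mathcal E),\tag{2}$$
$$\textstyle\sum_{g\in\mathcal G}(u\cdot g)^2\ge a_1|u|^2\quad(u\perp L,\text{ if }d=0).\tag{3}$$
Inequality (2) holds at the vertices and extends by convexity. Every $u\in U$ has $u\cdot v>\Delta_{\min}$ for some vertex $v$, so $U$ is bounded away from $0$.

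**The constant for $d>0$.** Let
$$\gamma=\inf\Big\{\sum_{v\in\mathcal E}\alpha_v\Delta(v):\ \alpha\ge0,\ \sum_v\alpha_v(u\cdot v)^2\ge2\text{ for all }u\in U_0\Big\}.\tag{4}$$
A nonzero $u\perp M$ is not orthogonal to all the vertices, so a large multiple of $u$ or $-u$ lies in $U_0$. Hence $\gamma>0$. Taking every $\alpha_v=2/\Delta_{\min}^2$ shows that $\gamma<\infty$.

**The constants for $d=0$.** A finite family $(r_i)$ in $Q$ *covers $U$ at level $s$* if $\sum_i(u\cdot r_i)^2\ge2s^2$ for all $u\in U$. Let
$$\kappa=\inf\Big\{\sum_iw(r_i):\ (r_i)\text{ covers }U\text{ at level }1\Big\}.$$
A *plan* for $U$ consists of a number $q\ge2$ and finitely many pairs $(s_i,r_i)\in[1,q]\times Q$, such that $(r_i)_{s_i\le s}$ covers $U$ at level $s$ for every $s\in[1,q]$. Its *rate* is
$$\frac1{\log q}\sum_i\frac{w(r_i)}{s_i}.$$
Let $\bar\kappa$ be the infimum of the rates of plans. By (3), $\kappa$ and $\bar\kappa$ are finite. If $U\neq\emptyset$, then $\kappa>0$ by (1). If $U=\emptyset$, both are zero.

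## 3 Main results

### 3.1 Lower Bound

**Theorem 1.** *Let the policy be uniformly good and let $\theta\in\Theta$.*

*(a) If $d>0$, then $\liminf R_T/\log T\ge\gamma$.*

*(b) If $d=0$, then $\liminf R_T/\sqrt{\log T}\ge\kappa$.*

*(c) If $d=0$ and the policy is anytime, then $\limsup R_T/\sqrt{\log T}\ge\bar\kappa$.*

The usual bound on expected information is of no use when $d=0$, since a rare and very long probe meets it at negligible expected cost. We need a bound in probability, in the manner of [2]. Write $I_T(u)=\sum_{t\le T}(u\cdot x_t)^2$.

**Lemma 1.** *For a uniformly good policy, $u\in U$ and $\epsilon\in(0,1)$,*
$$\Pr\{I_T(u)\le2(1-\epsilon)\log T\}=O(1/\log T).$$

**Lemma 2.** *Let the policy be uniformly good, let $d=0$, and fix $\epsilon,\delta,K>0$. Let $s,T\to\infty$ with $\log T\sim s^2$. With probability tending to one, either $\overline R_T>Ks$, or the vectors $(1+\epsilon)r_t$ $(t\le T)$ and $\delta sg$ $(g\in\mathcal G)$ together cover $U$ at level $s$.*

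**Proof of Theorem 1.** (a) Write $p_t=\sum_v\pi_{t,v}v$ as a convex combination, and put $n_v=\mathbb E\sum_{t\le T}\pi_{t,v}$. Then $R_T\ge\sum_vn_v\Delta(v)$. For $u\in U_0$ we have $u\cdot r_t=0$, so Jensen's inequality and Lemma 1 give
$$\sum_{v\notin F}n_v(u\cdot v)^2\ge\mathbb EI_T(u)\ge(2-o(1))\log T.$$
If the lower limit in (a) is finite, take a subsequence attaining it along which $n_v/\log T$ converges for all $v\notin F$. The limit is feasible in (4).

For (b) and (c) we may assume that the constant in question is positive. Put $w_0=\sum_gw(g)$.

(b) Apply Lemma 2 with $K=\kappa$ and $s=\sqrt{\log T}$. Either alternative implies $(1+\epsilon)\overline R_T+\delta sw_0\ge\kappa s$. Take expectations, let $T\to\infty$, and then let $\epsilon,\delta\to0$.

(c) Suppose that $\limsup R_T/\sqrt{\log T}<B<\infty$. Put $T(s)=\lceil e^{s^2}\rceil$ and $\sigma_k=(1+\epsilon)^k$, and fix $n$ with $q=\sigma_n\ge2$. For a large number $\tau$, let $Y_k=\overline R_{T(\tau\sigma_k)}/\tau$ and $Y_{-1}=0$. Define
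$$Z=\sum_{k=0}^n\frac{Y_k-Y_{k-1}}{\sigma_k}=\frac{\epsilon}{1+\epsilon}\sum_{k<n}\frac{Y_k}{\sigma_k}+\frac{Y_n}{\sigma_n}.$$
The first expression gives $Z\ge Y_k/\sigma_k$ for every $k$. The second gives $\mathbb EZ\le B(\log q+1)$ for large $\tau$.

Apply Lemma 2 with $K=\bar\kappa\log q$ at the levels $\tau\sigma_0,\dots,\tau\sigma_n$. If the first alternative holds at some level, then $Z\ge\bar\kappa\log q$.

If the second alternative holds at every level, we read a plan off the trajectory. For each $t\le T(\tau q)$, take the pair $(\sigma_k,(1+\epsilon)^2r_t/\tau)$, where $k$ is least with $t\le T(\tau\sigma_k)$. Add the pairs $(1,(1+\epsilon)\delta qg)$ for $g\in\mathcal G$. The pairs with first coordinate at most $\sigma_k$ cover $U$ at level $\sigma_{k+1}$, so this is a plan. Its rate is at least $\bar\kappa$.

In both cases, and so with probability tending to one,
$$\bar\kappa\log q\le(1+\epsilon)^2Z+(1+\epsilon)\delta qw_0 .$$
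Let $\tau\to\infty$ and then $\delta\to0$. This gives $\bar\kappa\log q\le(1+\epsilon)^2B(\log q+1)$. Now let $n\to\infty$ and then $\epsilon\to0$. ∎

### 3.2 Algorithms

We begin with a simple policy for the case where $Q$ has nonempty interior. It is the policy SEE of [1], with repeated plays replaced by one long play in each direction. It does not use $R$, and it solves one linear program per cycle.

**Algorithm Ray-SEE.** Fix $\epsilon>0$, an arm $x_0$, and linearly independent $g_1,\dots,g_N\in Q$. In cycle $k=1,2,\dots$:

1. *Exploration.* Play $x_0$ once, with reward $y_0$. Play each $x_0+2^kg_n$ once, with reward $y_n$. Solve $\hat\theta\cdot g_n=2^{-k}(y_n-y_0)$, $n\le N$, for $\hat\theta$.
2. *Exploitation.* Play a vertex maximizing $\hat\theta\cdot x$ for $\lceil\exp(4^{k/(1+\epsilon)})\rceil$ rounds. If the linear program is unbounded, play $x_0$ instead.

**Theorem 2.** *For every $\theta\in\Theta$ and every $R$, in expectation and with probability 1, the regret of Ray-SEE is at most*
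$$4\Big(\sum_{n\le N}w(g_n)\Big)\log^{(1+\epsilon)/2}T+O(\log\log T).$$

In its dependence on $T$, this is the square root of the bound for SEE.

## 4 Optimal Algorithm

We now match Theorem 1 on every polyhedron. The policy RayLin runs in cycles $c$, and cycle $c$ exploits one vertex for $\lceil e^{c^2}\rceil$ rounds. All other plays are called *exploratory*.

Cycles are grouped into stages. Draw $W$ uniformly from $[0,1]$ and put $S_m=\exp((m+W)^2)$ for $m\ge1$. Stage $m$ consists of the cycles with $S_m\le c<S_{m+1}$. Within stage $m$ write $S=S_m$ and $\eta=e^{-m^2/10}$. As $m\to\infty$, uniformly in $W$,
$$c=S^{1+o(1)},\qquad\eta=S^{-1/10+o(1)}.$$
Fix a basis $\mathcal B\subset\mathcal C$ of $\mathbb R^N$.

**Algorithm RayLin.** *At the start of stage $m$:*

1. *Pilot.* Play each arm of $\mathcal B$ for $\lceil\sqrt S\rceil$ rounds. Let $\tilde\theta$ be the least squares estimate from these plays, rounded to a rational vector within distance $\eta^2/2$. Let $\tilde F$ be the set of vertices whose estimated gap to the best vertex is at most $\eta$. Define $\tilde L,\tilde M,\tilde d$ from $\tilde F$, and pick $\tilde x\in\tilde F$.

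2. *Alternatives.* Call $\lambda$ *$\epsilon$-adverse* if $\lambda\cdot g\le-\epsilon$ for all $g\in\mathcal G$ and $\max_{v\in\mathcal E}\lambda\cdot(v-\tilde x)\ge\epsilon$. Let $\tilde U$ be the set of $u$ such that $\tilde\theta+u$ is $\eta/2$-adverse, and $u\perp\tilde L$ (if $\tilde d=0$) or $u\perp\tilde M$ (if $\tilde d>0$).

3. *Anchors.* Play each $v\in\tilde F$ for $\lceil S^3\rceil$ rounds. If $\tilde d>0$, also play $\tilde x+S^{3/2}g$ once for each $g\in\mathcal G$.

4. *Schedule.* If no admissible choice exists below, schedule nothing.
   - If $\tilde d=0$, consider the plans for $\tilde U$ with at most $m$ pairs and all $|r_i|\le m$. Choose one whose rate, with prices $|\tilde\theta\cdot r|$, is within $1/m$ of their infimum. Draw a fresh uniform $W_m\in[0,1]$ and put $\tau_j=q^{j+W_m}$. For each $i$ and each integer $j$ with $\tau_j>S/q$, schedule the arm $\tilde x+(1+\eta)\tau_jr_i$ for the first cycle $c\ge\tau_js_i$ of the stage, if there is one.
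   - If $\tilde d>0$, solve (4) over $\alpha\in[0,m]^{\mathcal E}$, using $\tilde U$ and the estimated gaps. Schedule plays of each vertex $v$ so that their number in this stage, through cycle $c$, is $\lceil(1+\eta)^2\alpha_vc^2\rceil$.

*In each cycle $c$ of the stage:*

5. *Test.* Play the scheduled arms. Let $V_c=I+\sum xx^\top$ and $\hat\theta_c=V_c^{-1}\sum xy$, where the sums run over all exploratory plays $x$ so far and $y$ is the reward. Put
$$\mathcal D_c=\{\lambda:\|\lambda-\hat\theta_c\|_{V_c}\le\sqrt2\,c+\sqrt c\}.$$

6. *Exploitation.* If $\mathcal D_c$ contains no $\eta$-adverse point, exploit $\tilde x$. Otherwise *recover*: play each vertex $c^3$ times, and exploit the one with the best average over these plays.

The choices of $\tilde x$, of the plan and of $\alpha$ depend only on $(m,\tilde\theta)$. This pair takes countably many values, so the policy is measurable.

*Known horizon.* Run a single stage with a single cycle, where $S=c=\lceil\sqrt{\log T}\rceil$ and $m=\lfloor\sqrt{\log S}\rfloor$. If $\tilde d=0$, replace the plan by a family that covers $\tilde U$ at level 1. Choose it under the same size limits, with estimated price within $1/m$ of the infimum, and play the arms $\tilde x+(1+\eta)cr_i$.

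**Theorem 3.** *For every $\theta\in\Theta$, RayLin satisfies*
$$R_T\le(\gamma+o(1))\log T\quad\text{if }d>0,\qquad R_T\le(\bar\kappa+o(1))\sqrt{\log T}\quad\text{if }d=0.$$
*The known-horizon version satisfies the same bounds with $\kappa$ in place of $\bar\kappa$.*

## 5 Regret Analysis

Constants in this section may depend on $\theta$ and $\mathcal C$.

### 5.1 Regret of Ray-SEE

**Exploration regret:** If round $T$ lies in cycle $k\ge2$, then $4^{(k-1)/(1+\epsilon)}\le\log T$. So $2^k\le2\log^{(1+\epsilon)/2}T$. Exploration in the first $k$ cycles costs at most $2^{k+1}\sum_nw(g_n)+k(N+1)\Delta(x_0)$.

**Exploitation regret:** Every point close enough to $\theta$ lies in $\Theta$ and has all its optimal vertices in $F$. So cycle $k$ exploits a suboptimal arm with probability at most $2N\exp(-a4^k/R^2)$, for some $a>0$. This is summable against $\exp(4^{k/(1+\epsilon)})$. The total exploitation regret therefore has finite mean, and is finite with probability 1. This proves Theorem 2. ∎

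### 5.2 Regret of RayLin

On every trajectory, the number of exploratory plays through cycle $c$ and their norms are bounded by a fixed polynomial in $c$. Indeed $m\le\sqrt{\log c}$, and each stage uses at most $\log_2c+2$ values of $j$ by cycle $c$, all with $\tau_j\le c$. Call a pilot *good* if $|\tilde\theta-\theta|\le\eta^2$.

**Lemma 3.** *The following hold for all large $m$ and $c$.*

*a. The pilot of stage $m$ is bad with probability at most $2N\exp(-ae^{m^2/10})$, for some $a>0$. If it is good, then $\tilde F=F$ and $\tilde U\subset U$, and step 4 makes a choice. The true rate of the plan is at most $\bar\kappa+o(1)$ if $d=0$, and $\sum_v\alpha_v\Delta(v)\le\gamma+o(1)$ if $d>0$.*

*b. $\Pr\{\theta\notin\mathcal D_c\}\le e^{-c^2-c}$ and $\Pr\{\|\hat\theta_c-\theta\|_{V_c}>\sqrt c\}\le e^{-c/4}$.*

*c. If the pilot is good and $\|\hat\theta_c-\theta\|_{V_c}\le\sqrt c$, then cycle $c$ has no recovery.*

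Any fixed number of initial stages contributes $O(1)$ to the regret, so we consider large $m$ only.

**Exploitation regret:** For large $m$, if $\tilde x\notin F$ then $\theta$ itself is $\eta$-adverse. So a suboptimal vertex is exploited only if $\theta\notin\mathcal D_c$ or a recovery errs. This has probability at most $e^{-c^2-c}+|\mathcal E|e^{-c^3\Delta_{\min}^2/4}$, which is summable against $e^{c^2}$.

**Exploration regret:** All exploration in stage $m$ costs at most $e^{O(m^2)}$. By part a, stages with a bad pilot contribute $O(1)$ in expectation. By parts b and c, recoveries in the other stages contribute $\sum_cO(c^3e^{-c/4})=O(1)$.

For large $T$, round $T$ lies in a cycle $c\le s:=\sqrt{\log T}+1$. Consider a stage with a good pilot and $S_m\le s$, and put $t_m=\min(s,S_{m+1})$.

Suppose that $d=0$. The pilot costs $O(\sqrt{S_m})$ and the anchors are free. Averaging over $W_m$, for any $t>0$,
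$$\mathbb E\sum_{j\in\mathbb Z}\tau_j\mathbf 1\{\tau_j\le t\}=\int_{-\infty}^{\log_qt}q^y\,dy=\frac t{\log q}.$$
Apply this with $t=t_m/s_i$ for each $i$. The scheduled arms cost in expectation at most $(1+\eta)t_m$ times the rate of the plan, which is at most $(\bar\kappa+o(1))t_m$.

Suppose that $d>0$. The pilot and anchors cost $O(S_m^{3/2})$, and the scheduled arms cost at most $(\gamma+o(1))t_m^2$.

Put $(p,\kappa^*)=(1,\bar\kappa)$ in the first case and $(p,\kappa^*)=(2,\gamma)$ in the second. The last stage has $t_m=s$, and the earlier ones have $t_m=S_{m+1}\le s$. Therefore
$$R_T\le(\kappa^*+o(1))s^p+O\Big(\mathbb E\sum_mS_m^p\mathbf 1\{S_m\le s\}\Big).$$
Averaging over $W$, the last expectation equals $\int_1^{\sqrt{\log s}}e^{py^2}dy=O(s^p/\sqrt{\log s})$. This proves the anytime bounds.

With a known horizon, Lemma 3 holds with the same proof, and the chosen family has true price at most $\kappa+o(1)$. The single stage costs $(\kappa+o(1))c+O(c^{1/2})$ if $d=0$, and $(\gamma+o(1))c^2+O(c^{3/2})$ if $d>0$. This proves Theorem 3. ∎

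## 6 The Price of an Unknown Horizon

Let
$$\rho=\min_{y>0}\frac{2y}{\log(1+y^2)}=2.485\ldots$$

**Theorem 4.** *Let $d=0$ and $U\ne\emptyset$. Then*
$$\Big(1+\frac1{N(N+1)}\Big)\kappa\ \le\ \bar\kappa\ \le\ \rho\kappa .$$
*Moreover, suppose that $u_1,\dots,u_k$ lie in the closure of $U$, and that $\omega_1,\dots,\omega_k>0$ satisfy*
$$w(r)\ge\sum_j\omega_j|u_j\cdot r|\ \text{ for all }r\in Q,\qquad\kappa\le\sqrt2\sum_j\omega_j.\tag{5}$$
*Then $\kappa=\sqrt2\sum_j\omega_j$ and $\bar\kappa=\rho\kappa$.*

**Proof.** We use the following fact. Let $p>0$, $f_i\ge0$ and $s_i\in[1,q]$. If $\sum_{s_i\le s}f_i\ge s^p$ for all $s\in[1,q]$, then
$$\sum_i\log(1+f_i/s_i^p)\ge p\log q.\tag{6}$$
To see this, order the $s_i$ increasingly and put $A_i=1+f_1+\dots+f_i$. Then $A_{i-1}\ge s_i^p$: this is trivial if $s_i=1$, and otherwise follows by letting $s\uparrow s_i$. So $1+f_i/s_i^p\ge A_i/A_{i-1}$, and the product telescopes.

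*Left inequality.* Take a plan. Put $w_i=w(r_i)/\kappa$, $z_i=w_i/s_i$ and $D=N(N+1)/2$. By the definition of $\kappa$, $\sum_{s_i\le s}w_i\ge s$.

Fix $s$. By Carathéodory's theorem for cones,
$$\sum_{s_i\le s}r_ir_i^\top=\sum_{s_i\le s}\beta_ir_ir_i^\top$$
with $\beta_i\ge0$, at most $D$ of them nonzero. The vectors $\sqrt{\beta_i}\,r_i$ also cover $U$ at level $s$. Since $w_i^2$ is a linear function of $r_ir_i^\top$,
$$s^2\le\Big(\sum\sqrt{\beta_i}\,w_i\Big)^2\le D\sum\beta_iw_i^2=D\sum_{s_i\le s}w_i^2 .$$
So (6) gives both $\sum\log(1+z_i)\ge\log q$ and $\sum\log(1+Dz_i^2)\ge2\log q$. Comparing derivatives shows that
$$z\ge\log(1+z)+\tfrac1{4D}\log(1+Dz^2)\qquad(z\ge0).$$
Hence $\sum z_i\ge(1+\frac1{2D})\log q$, as required.

*Right inequality.* Let $(r_i)$ cover $U$ at level 1. Let $y$ attain $\rho$, and put $\beta=\sqrt{1+y^2}$ and $q=\beta^n$. Take the pairs $(1,\beta r_i)$, and the pairs $(\beta^k,y\beta^kr_i)$ for $1\le k<n$. Since $\beta^2+y^2\sum_{l=1}^k\beta^{2l}=\beta^{2k+2}$, they form a plan. Its rate is
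$$\frac{\beta+(n-1)y}{n\log\beta}\sum_iw(r_i),$$
which tends to $\rho\sum_iw(r_i)$ as $n\to\infty$.

*Equality.* For a plan, put $z_{ij}=|u_j\cdot r_i|/(\sqrt2s_i)$. By (6), $\sum_i\log(1+z_{ij}^2)\ge2\log q$ for each $j$. So $\sum_iz_{ij}\ge\rho\log q$. With (5) this gives
$$\bar\kappa\ge\rho\sqrt2\sum_j\omega_j\ge\rho\kappa\ge\bar\kappa .\qquad∎$$

**The hyperplane case.** Suppose that $d=0$, $U\neq\emptyset$ and $\dim L=N-1$. Let $e$ be a unit normal to $L$, and put
$$\ell=\inf_{u\in U}|u|,\qquad\omega=\min_{g\in\mathcal G,\ e\cdot g\ne0}\frac{w(g)}{|e\cdot g|}.$$
Then $w(r)\ge\omega|e\cdot r|$ on $Q$. For a minimizing $g$, the single vector $\sqrt2g/(\ell|e\cdot g|)$ covers $U$ at level 1. So (5) holds with $u_1=\pm\ell e$ and $\omega_1=\omega/\ell$. Hence
$$\kappa=\sqrt2\,\omega/\ell,\qquad\bar\kappa=\rho\kappa.$$

## 7 Probability 1 Regret Bounds

A random phase lowers the expected regret, but it does not help along a single trajectory. This leads to a third constant. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^{5/2}=3.330\ldots$

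**Theorem 5.** *In the hyperplane case, every uniformly good anytime policy satisfies*
$$\limsup_{T\to\infty}\overline R_T/\sqrt{\log T}\ge\varphi^{5/2}\kappa\quad\text{with probability 1}.$$
*One uniformly good anytime policy attains this value, with probability 1, at every such $\theta$.*

**Proof.** *Lower bound.* Apply Lemma 1 and the Borel–Cantelli lemma along the times $T((1+\epsilon)^k)$. Use the monotonicity of $I_T$, let $\epsilon\to0$, and take $u\in U$ with $|u|\to\ell$. This gives
$$\liminf I_T(e)/\log T\ge2/\ell^2\quad\text{with probability 1}.$$
Fix such a trajectory. Suppose that $\limsup\overline R_T/\sqrt{\log T}<B\kappa$, where $\delta:=\varphi^{5/2}-B>0$. Put
$$z_t=|e\cdot r_t|,\qquad n_T=\Big(\sum_{t\le T}z_t^2\Big)^{1/2},\qquad K_T=\sum_{t\le T}z_t .$$
By (2), $\sum_{t\le T}(e\cdot p_t)^2=O(\sqrt{\log T})$. Hence $\liminf n_{T-1}/\sqrt{\log T}\ge\sqrt2/\ell$. Also $K_T\le\overline R_T/\omega$. So $K_T\le Bn_{T-1}$ for all large $T$.

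For such $T$, let $k_T=K_T/n_T\le B$ and $\beta_T=n_T/n_{T-1}$. Put $f(\beta)=\sqrt{(\beta+1)/(\beta-1)}$. The minimum of $\beta f(\beta)$ over $\beta>1$ is $\varphi^{5/2}$, attained at $\beta=\varphi$. If $\beta_T>1$, then $z_T/n_{T-1}=(\beta_T-1)f(\beta_T)$, so
$$\beta_Tk_T=k_{T-1}+(\beta_T-1)f(\beta_T)\le B .$$
It follows that $k_{T-1}\le f(\beta_T)-\delta$, and therefore
$$k_T-k_{T-1}=(1-1/\beta_T)\big(f(\beta_T)-k_{T-1}\big)\ge\delta(1-1/\beta_T).$$
If $\beta_T=1$, then $k_T=k_{T-1}$. Since $n_T\to\infty$, the series $\sum(1-1/\beta_T)$ diverges. This contradicts $k_T\le B$.

*Upper bound.* Change step 4 of RayLin in those stages where $\tilde d=0$ and $\dim\tilde L=N-1$. Keep one counter $k$ for each possible $\tilde F$. It starts at $0$ and is never reset.

If $\tilde U=\emptyset$, schedule nothing. Otherwise let $\tilde\ell=\max(1/m,\inf_{\tilde U}|u|)$, let $\tilde e$ be a unit normal to $\tilde L$, and let $g\in\mathcal G$ minimize $|\tilde\theta\cdot g|/|\tilde e\cdot g|$ subject to $\tilde e\cdot g\ne0$. In cycle $c$, while
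$$\tilde\ell^{\,2}\sum_{j=1}^k\varphi^{2j}<2(1+\eta)^2c^2,$$
increase $k$ by one and play $\tilde x+\varphi^kg/|\tilde e\cdot g|$.

We always have $\varphi^k=O(mc)$, so exploration remains polynomial in $c$. The exploitation bound of Section 5.2 is unchanged, and so the policy is uniformly good.

Now let $\theta$ be in the hyperplane case. For large $m$ and a good pilot, $\tilde U\subset U$, so $\tilde\ell=\inf_{\tilde U}|u|\ge\ell$ whenever $\tilde U\ne\emptyset$. All the plays made so far under the counter of $F$ then satisfy property (7) in the appendix, so Lemma 3c still holds.

As in Section 5.2, exploitation, recoveries and bad stages have finite total cost with probability 1, and only finitely many pilots are bad. The pilots cost $O(\sqrt s)$ in total, where $s=\sqrt{\log T}+1$.

The $k$th play under the counter of $F$ costs $(\omega+o(1))\varphi^k$. For large $k$, it is made by cycle $s$ only if $\ell^2\sum_{j<k}\varphi^{2j}\le(2+o(1))s^2$. Finally,
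$$\sum_{j<k}\varphi^{2j}\sim\varphi^{2k-1},\qquad\sum_{j\le k}\varphi^j\sim\varphi^{k+2}.$$
So these plays cost at most $(1+o(1))\varphi^{5/2}\sqrt2\,\omega s/\ell=(1+o(1))\varphi^{5/2}\kappa s$. ∎

## 8 Examples

**Covering programs.** Let $\mathcal C=\{x\ge0:Ax\ge b\}$, where $A$ has nonnegative entries. Suppose that $0\notin\mathcal C$ and that there are at least two vertices. Here $Q$ is the nonnegative orthant, so $d=0$.

Let $\theta$ have a unique optimal vertex $x^*$. Any other vertex is the unique maximizer of some $\lambda\in\Theta$. Both $\lambda\cdot x^*$ and $\theta\cdot x^*$ are negative, so we can rescale $\lambda$ to make them equal. Then $\lambda-\theta\in U$. The optimal regret is thus of exact order $\sqrt{\log T}$, and it is strictly larger when the horizon is unknown. In contrast, Lemma 1 and (2) show that a uniformly good policy which plays only vertices has regret $\Omega(\log T)$.

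**Scalable arms.** Let $\mathcal C=\{x\ge0:\sum x_i\ge1\}$ with $N\ge2$. Let $\theta=-\mu$, where $0<\mu_1<\mu_i$ for $i>1$, and put $\Delta_i=\mu_i-\mu_1$. Then
$$U=\{u:\ u_1=0,\ u_i<\mu_i\text{ for all }i,\ u_i>\Delta_i\text{ for some }i>1\}.$$
The vectors $\sqrt2e_i/\Delta_i$, $i>1$, cover $U$ at level 1. So (5) holds with the points $\Delta_ie_i$ and the weights $\mu_i/\Delta_i$. Hence
$$\kappa=\sqrt2\sum_{i>1}\frac{\mu_i}{\mu_i-\mu_1},\qquad\bar\kappa=\rho\kappa .$$
In particular, the factor $\rho$ is attained in every dimension $N\ge2$.

**Partly scalable arms.** Let $\mathcal C=\operatorname{conv}\{e_1,\dots,e_N\}+\operatorname{cone}\{e_i:i\in J\}$, with $\theta$ as above. If some suboptimal arm lies outside $J$, then $d>0$ and $\gamma=\sum_{i>1,\,i\notin J}2/\Delta_i$. The scalable arms drop out of the Lai–Robbins sum.

## 9 Conclusion

One rank condition decides whether a polyhedron forces logarithmic regret. When it does not, the optimal regret is $O(\sqrt{\log T})$, and its leading constant depends on whether the horizon is known.

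The results are asymptotic. They also rely on a noise level that does not grow with the arm, which is the model of [1]. Ray-SEE is computationally efficient, while RayLin enumerates vertices and solves nonconvex programs. We do not claim that the left constant in Theorem 4 is sharp, and the almost sure constant outside the hyperplane case remains open.

## Appendix

### Proof of Lemma 1

Let $\lambda=\theta+u$ and $\delta=h(\lambda)-h(\theta)>0$, and let $\mathcal A$ be the event in the lemma. On $\mathcal A$, for large $T$, the regret measured under $\lambda$ is
$$\sum_{t\le T}\big(h(\lambda)-\theta\cdot x_t-u\cdot x_t\big)\ge T\delta-\sqrt{TI_T(u)}\ge T\delta/2 .$$
Regret is nonnegative and the policy is uniformly good, so $\Pr_\lambda(\mathcal A)\le T^{-1+o(1)}$.

The likelihood ratio of the first $T$ rounds is
$$\frac{d\Pr_\theta}{d\Pr_\lambda}=\exp\big(I_T(u)/2-X\big),\qquad X=\sum_{t\le T}(u\cdot x_t)\nu_t,$$
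where $\nu_t$ is the noise under $\theta$. On $\mathcal A$, the variable $X$ agrees with the martingale sum $\sum_{t\le T}\mathbf 1\{I_t(u)\le2\log T\}(u\cdot x_t)\nu_t$, whose variance is at most $2\log T$. By Chebyshev's inequality,
$$\Pr\nolimits_\theta\big(\mathcal A,\ |X|\ge\tfrac\epsilon2\log T\big)\le\frac8{\epsilon^2\log T}.$$
On the rest of $\mathcal A$ the likelihood ratio is at most $T^{1-\epsilon/2}$. That part has probability at most $T^{-\epsilon/2+o(1)}$. ∎

### Proof of Lemma 2

By (3), the vectors $\delta sg$ alone cover those $u\in U$ with $|u|\ge\delta^{-1}\sqrt{2/a_1}$. The remaining $u\in U$ form a bounded set $U'$. Fix a finite $\zeta$-net of $U'$, contained in $U'$.

Suppose that $\overline R_T\le Ks$. By (1), the seminorm
$$n(u)=s^{-1}\Big(\sum_{t\le T}(u\cdot r_t)^2\Big)^{1/2}$$
satisfies $n(u)\le K|u|/a_0$. By (2), $\sum_t(u\cdot p_t)^2=O(s)$ uniformly on $U'$. Hence $n(u)\ge\sqrt{I_T(u)}/s-o(1)$ there.

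By Lemma 1, with probability tending to one, every net point has $I_T(u)\ge2(1-\zeta)\log T$. Then every $u\in U'$ satisfies
$$n(u)\ge\sqrt{2(1-\zeta)}-K\zeta/a_0-o(1).$$
For small $\zeta$ and large $s$, this is at least $\sqrt2/(1+\epsilon)$. ∎

### Proof of Lemma 3

**Part a.** The probability bound is the sub-Gaussian tail bound for the $N$ pilot averages, since $\sqrt S\,\eta^4\ge e^{m^2/10}$.

Suppose that the pilot is good. The estimated vertex gaps have error $O(\eta^2)$, so $\tilde F=F$ for large $m$. If $u\in\tilde U$, then $\theta+u$ is within $\eta^2$ of an $\eta/2$-adverse point. Hence $\theta+u\in\Theta$ and $h(\theta+u)>(\theta+u)\cdot\tilde x=h(\theta)$. So $\tilde U\subset U$, and $\tilde U\subset U_0$ if $d>0$.

Any fixed plan for $U$, or fixed feasible point of (4), is therefore admissible in step 4 for all large $m$. By (1), the estimated prices have relative error $O(\eta^2)$. The estimated objective in (4) has error $O(m\eta^2)$. The bounds follow.

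**Part b.** We use Theorem 2 of [5], in the following form. Take predictable regressors and conditionally 1-sub-Gaussian noise, and let $V=I+\sum xx^\top$ and $\hat\theta=V^{-1}\sum xy$. Then with probability at least $1-\delta$, at all times,
$$\|\hat\theta-\theta\|_V\le\sqrt{2\log(1/\delta)+\log\det V}+|\theta|.$$
Apply this with the regressor set to zero in exploitation rounds. Exploration is polynomial in $c$, so $\log\det V_c=O(\log c)$. Now take $\delta=e^{-c^2-c}$ and $\delta=e^{-c/4}$.

**Part c.** Let $H$ be the sum of $xx^\top$ over the arms scheduled in this stage through cycle $c$. We claim that
$$H\preceq V_c,\qquad\operatorname{tr}H\le S^{2+o(1)},\qquad\|u\|_H\ge\sqrt2(1+\eta)c\quad\text{for all }u\in\tilde U.\tag{7}$$
The first two statements follow from the construction and the size limits in step 4. The third is immediate if $d>0$ or if the horizon is known.

Otherwise choose $j$ with $\tau_j\le c<q\tau_j$. Then $\tau_j>S/q$, so the arms $\tilde x+(1+\eta)\tau_jr_i$ with $s_i\le c/\tau_j$ have been played. These $r_i$ cover $\tilde U$ at level $c/\tau_j$, and $u\cdot\tilde x=0$. This proves (7).

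Now suppose that some $\lambda\in\mathcal D_c$ is $\eta$-adverse, and put $\xi=\lambda-\theta$. Then
$$\|\xi\|_{V_c}\le\sqrt2\,c+2\sqrt c=S^{1+o(1)}.\tag{8}$$
The anchors give $|\xi\cdot v|\le S^{-1/2+o(1)}$ for $v\in F$. If $d>0$, they also give $|\xi\cdot g|\le S^{-1/2+o(1)}$ for $g\in\mathcal G$.

Let $z$ be the orthogonal projection of $\xi$ on $L$ if $d=0$, and on $M$ if $d>0$. Put $u=\xi-z$. Then $|z|\le S^{-1/2+o(1)}$, so the point
$$\tilde\theta+u=\lambda-z+(\tilde\theta-\theta)$$
lies within $o(\eta)$ of $\lambda$. It is therefore $\eta/2$-adverse, and $u\in\tilde U$. By (7),
$$\|\xi\|_{V_c}\ge\|u\|_H-\|z\|_H\ge\sqrt2\,c+\sqrt2\,\eta c-S^{1/2+o(1)}.$$
Since $\eta c\ge S^{9/10}$, this contradicts (8) for large $m$. ∎
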